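# The Depth of the Hierarchy of Copositivity in Moment Cone Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arima, Kim and Kojima proved that the moment cone relaxation of a homogeneous polynomial optimization problem (POP) is exact if the constraints form a hierarchy of copositivity and satisfy a condition at infinity. We determine how many levels such a hierarchy can require on the standard simplex. The constraints may be rewritten freely, provided that the $n\ge2$ variables and the degree $\tau\ge2$ are kept. The answer is $\binom{n+\tau-2}{\tau}$ up to an absolute constant factor, and finite feasible regions attain this order. In particular, the completely positive cone of order $n$ has simplicial faces that are reached only after $\Omega(n^2)$ successive exposures. When the binomial coefficient is large, we also obtain POPs whose relaxation is unstable under every description of degree $\tau$. A small tolerance $\epsilon$ in the constraints causes an error of order at least $\epsilon^\theta$, where $\log(1/\theta)$ has the order of that binomial coefficient. Squaring the constraints, which doubles the degree, always keeps the error within $O(\epsilon^{(12\tau)^{-n}})$.

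**Key words.** Moment cone relaxation, hierarchy of copositivity, completely positive cone, non-exposed faces, singularity degree, error bounds.

**AMS Classification.** 90C23, 90C25, 52A20

## 1 Introduction

Exact conic reformulations of nonconvex problems often depend on the order in which the constraints are imposed. Consider the polynomial optimization problem (POP)

$$\text{minimize }\ \psi(x)\quad\text{subject to }\ h_0(x)=1,\ \ h_j(x)=0\ (j=1,\dots,\ell),\ \ x\in\mathbb R^n_+, \tag{1}$$

where all polynomials are forms of degree $\tau$. We take $h_0=(x_1+\dots+x_n)^\tau$, so the feasible region lies in the standard simplex. The *hierarchy of copositivity* requires each $h_j$ to be nonnegative at the points of the simplex where $h_1,\dots,h_{j-1}$ vanish. It originates with Peña, Vera and Zuluaga [8] and was applied to quadratic problems in [1]. Under this condition, Arima, Kim and Kojima [2, Theorem 3.2] proved that (1) has the same optimal value as a linear problem over the moment cone. Their additional condition at infinity is automatic here when (1) is feasible.

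As observed in [2], squaring the constraints makes all of them nonnegative at once, at the expense of degree and sparsity. The hierarchy avoids this expense. Two improvements of the theorem would therefore be desirable. The first is that a few levels always suffice after the constraints are rewritten in the same degree. The second is that exactness degrades only mildly when the rewritten constraints hold approximately. We show that neither improvement is possible, and we find the number of levels needed up to an absolute constant.

Kim, Kojima and Toh [5] identified hierarchies with successive exposures of a face of the moment cone. The least number of exposures is the *singularity degree of the face* in the sense of Wang and Wolkowicz [12]. We call it the depth. Faces of spectrahedral cones, including the doubly nonnegative cones of [2], have depth at most one [9]. Zhang [13] found non-exposed faces of completely positive cones, which have depth at least two. We know of no larger published lower bound for these cones or their higher-degree analogues.

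Nishijima [7] constructed chains of faces of the completely positive cone of the greatest possible length. He asked whether the resulting quadratic bound on the singularity degree of conic systems is tight. A long chain does not exclude a shorter route to the same face, whereas a lower bound on the depth must exclude every route. For $\tau=2$, our result shows that the quadratic order is correct, even for the best description of a face. Our instability estimate has the form familiar from Sturm's semidefinite examples [11]. The difference is that no change of the linear constraints that preserves the feasible region can remove it.

Two classical ideas enter the proof. Linear relations among point evaluations can force additional zeros on a nonnegative polynomial. This goes back to Hilbert; see [3, 10]. The induction over hyperplanes with decreasing degrees is modeled on the Horace method of interpolation [4]. We use them to arrange many forced zeros in series, so that each obstruction can be removed only after the preceding one.

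Section 2 fixes the notation and presents a single obstruction. Section 3 states the results, and Section 4 proves them. Section 5 contains concluding remarks.

## 2 Preliminaries

### 2.1 Notation and symbols

Let $d=n-1$, let $\Delta=\Delta_d\subset\mathbb R^{d+1}$ be the standard simplex, and put
$$N(d,\sigma)=\binom{d+\sigma-1}{\sigma}.$$
We write $e_i$ for the coordinate unit vectors and $\mathbf 1$ for the vector of ones. The space of polynomial functions of degree at most $\sigma$ on the affine space under discussion is $P_\sigma$. On the affine hull of $\Delta$, it is identified with the space of forms of degree $\sigma$. A space of functions *interpolates* on a finite set if every function on that set is the restriction of one of its members.

A *$\sigma$-hierarchy on a set $T_0$* is a sequence $h_1,\dots,h_\ell\in P_\sigma$ such that
$$h_j\ge0\ \text{ on }T_{j-1},\qquad T_j:=\{x\in T_{j-1}:h_j(x)=0\}\qquad(j=1,\dots,\ell).$$
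It *describes* $T_\ell$. A set described by a $\sigma$-hierarchy on $\Delta$ is *$\sigma$-describable*, and its *depth* is the least possible $\ell$. Constraints that are nonnegative on the same set can be added together, so the depth counts levels rather than constraints. Let $D(n,\tau)$ be the largest depth of a nonempty $\tau$-describable subset of $\Delta_{n-1}$.

For $T\subset\Delta$, let $\mathbb M(T)$ be the convex cone generated by the vectors $(x^\beta:|\beta|_1=\tau)$ with $x\in T$. The moment cone is $\mathbb M=\mathbb M(\Delta)$. A form $h$ acts on it as a linear functional $z\mapsto h\cdot z$. This functional is nonnegative on $\mathbb M(T)$ exactly when $h\ge0$ on $T$, and it then exposes $\mathbb M(T\cap\{h=0\})$. Every face is reached by finitely many exposures. Hence $D(n,\tau)$ is also the largest singularity degree of a nonzero face of $\mathbb M$.

Given a finite set $W$ and a finite family $\mathcal B$ of nondegenerate segments, we call $h$ *flat on $\mathcal B$* if, for each $I\in\mathcal B$, its derivative along $I$ vanishes at every point of $W$ in the relative interior of $I$. The set $W$ will be clear from the context. A polynomial that is zero on $W$ and nonnegative on the segments is flat on them.

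A monic univariate polynomial of degree $e$ is *extremal* if it has $\lfloor e/2\rfloor$ distinct double roots in $(0,\frac12)$ and, when $e$ is odd, a simple root at $0$. We fix extremal polynomials $\rho_e$ with $\rho_e(t)=t\rho_{e-1}(t)$ for odd $e$.

### 2.2 An illustrative example

Let $\tau\ge2$, $k=\tau+1$ and $\rho=\rho_\tau$, and let $R$ be the set of roots of $\rho$. In the polytope
$$Q=\{(\xi,t)\in[0,1]^k\times[0,1]:\xi_2\le t\},$$
consider the points $u=(0,1)$, $u'=(e_1,1)$ and $v=(\mathbf 1,1)$. Let $\mathcal B$ consist of the segments $\{0\}\times[0,1]$ and $\{e_1\}\times[0,1]$. Let $G$ be the union of these segments and the discrete cube $\{0,1\}^k\times\{1\}$. Let $U$ consist of $\{0,e_1\}\times R$ and the points of the discrete cube other than $u,u',v$.

**Lemma 2.1**

*(a) Some $\tau$-hierarchy on $Q$ describes $U\cup\{v\}$.*

*(b) $P_\tau$ interpolates on $U\cup\{v\}$.*

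*(c) If $h\in P_\tau$ is zero on $U$ and flat on $\mathcal B$, then $h(v)=0$. If also $h(u)=0$, then $h=0$ on $G$.*

*(d) No $f\in(\xi_1+t)^{\tau+1}+P_\tau$ is zero on $U\cup\{v\}$ and flat on $\mathcal B$.*

*Proof:* (a) The quadratic $\sum_i\xi_i(1-\xi_i)+(1-t)\sum_{i\ge2}\xi_i$ is nonnegative on $Q$, and its zero set there is $G$. Next take
$$\rho(t)-\rho(1)+\rho(1)\prod_{i=2}^k(1-\xi_i)\in P_\tau .$$
This polynomial equals $\rho(t)$ on both segments and vanishes on the rest of $G$.

For the other parts, we use the identity
$$\sum_{\xi\in\{0,1\}^k}(-1)^{|\xi|_1}h(\xi,1)=0. \tag{2}$$
It holds whenever no monomial of $h$ is divisible by $\xi_1\cdots\xi_k$.

(b) The multilinear polynomials in $\xi$ of degree less than $k$ give all functions on the discrete cube that satisfy (2). Hence they interpolate on each proper subset of it. Since $|R|\le\tau-1$, the values on $\{0,e_1\}\times R$ can then be adjusted by $(1-t)\xi_1p(t)$ and $(1-t)(1-\xi_1)p(t)$ with $\deg p\le\tau-2$.

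(c) On both segments $h=\gamma\rho(t)$, where $\gamma$ is the coefficient of $t^\tau$ in $h$. Thus $h(u)=h(u')$, and (2) gives $h(v)=0$. If $h(u)=0$, then $\gamma=0$.

(d) The difference $f(e_1,t)-f(0,t)$ has leading term $(\tau+1)t^\tau$ and is divisible by $\rho$. It therefore equals $(\tau+1)\rho(t)$, so $f(u')\ne f(u)$. This contradicts (2). ∎

By (a) and (b), one further constraint removes $v$, so a hierarchy on $Q$ describes $U$. By (c), a single level cannot describe $U$: the point $v$ remains as long as both segments remain.

## 3 Main results

**Theorem 3.1** *There is an absolute constant $c>0$ such that, for all $n\ge2$ and $\tau\ge2$,*
$$c\binom{n+\tau-2}{\tau}\ \le\ D(n,\tau)\ \le\ \binom{n+\tau-2}{\tau}+1 .$$
*The lower bound holds for the depth of a finite set $W$ whose face $\mathbb M(W)$ is simplicial. For each fixed $n\ge3$ and all sufficiently large $\tau$, it holds with $1/11$ in place of $c$.*

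*Proof:* See Section 4.1. ∎

Thus the largest depth is $\Theta(n^\tau)$ for fixed $\tau$, and $\Theta(\tau^{n-2})$ for fixed $n$. It is unbounded already in three variables.

For forms $\psi,g_1,\dots,g_m$ of degree $\tau$, define the moment cone relaxation with tolerance $\epsilon$ by
$$\zeta(\epsilon)=\min\{\psi\cdot z:\ z\in\mathbb M,\ h_0\cdot z=1,\ |g_i\cdot z|\le\epsilon\ (i=1,\dots,m)\}.$$
The sparse moment cones of [2] are projections of $\mathbb M$ and give the same value. Let $\zeta_2(\epsilon)$ be the corresponding value in degree $2\tau$, with the data $h_0\psi$, $h_0^2$ and $g_i^2$.

**Theorem 3.2** *Let $n\ge2$ and $\tau\ge2$.*

*(a) Suppose that $L=\lceil c\binom{n+\tau-2}{\tau}\rceil\ge2$. There exist a nonempty $\tau$-describable set $T_*$ and $\psi\in P_\tau$ with $\min_{T_*}\psi=0$ that have the following property. For every finite system $g_1,\dots,g_m\in P_\tau$ vanishing on $T_*$, there is $\gamma>0$ such that*
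$$\zeta(\epsilon)\le-\gamma\,\epsilon^{\,2^{1-L}}\quad\text{for all sufficiently small }\epsilon>0 .$$

*(b) Let $g_1,\dots,g_m\in P_\tau$ have a nonempty common zero set in $\Delta$, and let $\psi\in P_\tau$ be nonnegative on that set. There is $C>0$ such that*
$$\zeta_2(\epsilon)\ge-C\epsilon^{(12\tau)^{-n}}\qquad(0<\epsilon\le1).$$
*The same lower bound holds for $\min\{\psi(x):x\in\Delta,\ |g_i(x)|\le\epsilon\ (i=1,\dots,m)\}$.*

*Proof:* See Section 4.2. ∎

If the system in (a) is a hierarchy describing $T_*$, then $\zeta(0)=0$ by [2]. For $n\ge3$ and large $n+\tau$, the exponent in (a) is far smaller than that in (b). The exact relaxation is then much less stable than both the POP itself and the relaxation with squared constraints.

Both lower bounds come from one construction. A *$\sigma$-configuration* is a nonempty finite $\sigma$-describable set $W\subset\Delta$ on which $P_\sigma$ interpolates. A *chain of length $L$* for $W$ consists of compact sets $\Delta=X_1\supset X_2\supset\dots\supset X_L$ and nonempty finite families $\mathcal B_j$ of segments in $X_j$, subject to the following condition for each $j<L$.

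**(B)** If $h\in P_\sigma$ is zero on $W$, flat on $\mathcal B_j$ and nonnegative on $X_{j+1}$, then $h=0$ on $X_{j+1}$.

The set $X_1$ does not occur in (B). In our constructions we therefore replace the first set by $\Delta$ without comment.

**Lemma 3.3** *There is an absolute constant $c>0$ such that, for all $d\ge1$ and $\tau\ge2$, some $\tau$-configuration in $\Delta_d$ has a chain of length at least $cN(d,\tau)$. For fixed $d\ge2$ and sufficiently large $\tau$, the constant can be replaced by $1/11$.*

*Proof:* See Sections 4.3–4.7. ∎

## 4 Proof

### 4.1 Proof of Theorem 3.1

Take $W$ and a chain of length $L$ from Lemma 3.3. Interpolation means that the generators of $\mathbb M(W)$ are linearly independent. Consider any $\tau$-hierarchy describing $W$; all its members vanish on $W$. If $j<L$ and $T_{j-1}\supset X_j$, then $h_j$ is nonnegative on $X_j$ and hence flat on $\mathcal B_j$. By (B), $T_j\supset X_{j+1}$. Each $X_j$ is infinite, so the hierarchy has at least $L$ members.

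For the upper bound, let $h_1,\dots,h_\ell$ be a shortest hierarchy for some set. The set $T_{j-1}\setminus T_j$ is infinite for each $j<\ell$. Otherwise $h_{j+1}+\lambda h_j$, with large $\lambda$, could replace both $h_j$ and $h_{j+1}$.

The linear functions taking finitely many values on a given infinite set form a proper subspace. Hence some linear function $\varphi$ takes infinitely many values on each of these $\ell-1$ sets. In the complexified affine hull of $\Delta$, put
$$Z_j=\{h_1=\dots=h_{j-1}=0,\ h_j\ne0\}\qquad(j<\ell).$$
By Chevalley's theorem, $\varphi(Z_j)$ is constructible. It is infinite, so it is cofinite in $\mathbb C$. Therefore one level hyperplane of $\varphi$ contains a point $p_j\in Z_j$ for every $j<\ell$.

The matrix $(h_i(p_j))_{i,j<\ell}$ is triangular with nonzero diagonal. Thus $h_1,\dots,h_{\ell-1}$ are linearly independent on an affine space of dimension $d-1$, and $\ell-1\le N(d,\tau)$.

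### 4.2 Proof of Theorem 3.2

(a) Truncate the chain of Lemma 3.3 to length $L$, and fix a hierarchy describing $W$. Let $T_*=T_i$ be its last set containing $X_L$, and put $\psi=h_{i+1}$. Then $\psi$ is nonnegative on $T_*$, zero on $W$, and not identically zero on $X_L$.

Below, $C$ denotes constants independent of $f$, $\eta$ and $\epsilon$. Suppose that $f\in P_\tau$ is zero on $W$ and $f\ge-\eta$ on $\Delta$, where $\eta>0$. Put $\mu_j=1+\eta^{-1}\max_{X_j}|f|$. We claim that
$$\mu_{j+1}\le C\sqrt{\mu_j}\qquad(j<L). \tag{3}$$

Let $f'$ be one of the derivatives that define flatness on $\mathcal B_j$. On the corresponding segment, the second derivative of $f$ is bounded by $C\eta\mu_j$. Taylor's formula in both directions gives $|f'|\le\eta/s+C\eta\mu_js$ for $0<s\le s_0$, where $s_0$ is a constant. Taking $s=s_0/\sqrt{\mu_j}$ gives $|f'|\le C\eta\sqrt{\mu_j}$.

Now map each $h\in P_\tau$ that vanishes on $W$ to the pair consisting of $h|_{X_{j+1}}$ and the list of these derivatives. On the finite-dimensional image, the function
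$$\max_{X_{j+1}}\max(-h,0)+\sum|h'|$$
is continuous and positively homogeneous. By (B), it vanishes only at the origin. It therefore dominates a positive multiple of $\max_{X_{j+1}}|h|$. This proves (3), and so $\mu_L\le C\mu_1^\theta$ with $\theta=2^{1-L}$.

The section $\{z\in\mathbb M:h_0\cdot z=1\}$ is compact and convex. By the minimax theorem,
$$\zeta(\epsilon)=\sup_{\lambda\in\mathbb R^m}\Big[\min_\Delta\Big(\psi+\sum_i\lambda_ig_i\Big)-\epsilon\|\lambda\|_1\Big].$$
Suppose that $0<\epsilon\le\eta\le1$ and $\zeta(\epsilon)>-\eta$. Choose $\lambda$ for which the bracket exceeds $-\eta$, and put $f=\psi+\sum\lambda_ig_i$. Since $f$ vanishes on $W$, we have both $f\ge-\eta$ and $\|\lambda\|_1\le\eta/\epsilon$. Hence $\mu_1\le C/\epsilon$. Since $f=\psi$ on $X_L$,
$$\eta^{-1}\max_{X_L}|\psi|\le\mu_L\le C\epsilon^{-\theta}.$$
This fails for $\eta=\gamma\epsilon^\theta$ if $\gamma>0$ is a sufficiently small constant. As $\theta<1$, this choice satisfies $\epsilon\le\eta\le1$ for small $\epsilon$. Thus $\zeta(\epsilon)\le-\gamma\epsilon^\theta$.

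(b) We use the following bound of Kurdyka and Spodzieja [6]. If $F$ is a real polynomial map on $\mathbb R^n$ of degree at most $\delta$, then near each zero of $F$,
$$\operatorname{dist}(w,F^{-1}(0))^{\delta(6\delta-3)^{n-1}}\le C\|F(w)\|.$$
Apply it with $\delta=2\tau$ to the map with components $g_i(w_1^2,\dots,w_n^2)$ and $\|w\|^2-1$. By compactness, the bound holds on the whole unit sphere. The function $\psi(w_1^2,\dots,w_n^2)$ is Lipschitz there, so
$$\psi(x)\ge-C\Big(\sum_ig_i(x)^2\Big)^{1/K}\quad(x\in\Delta),\qquad K=4\tau(12\tau-3)^{n-1}\le(12\tau)^n.$$
This gives the bound for the POP. Feasible points of the relaxation are moment vectors of probability measures on $\Delta$, so Jensen's inequality gives the bound for $\zeta_2$.

### 4.3 Preparation for the proof of Lemma 3.3

All our configurations are assembled by the following lemma.

**Lemma 4.1** *Let $Y_1,\dots,Y_m\subset\Delta$ be disjoint sets with $\sigma$-describable union, and let $W_i\subset Y_i$ be finite and nonempty. Let $V_i$ consist of the restrictions to $Y_i$ of the members of $P_\sigma$ that vanish on $Y_1\cup\dots\cup Y_{i-1}$. Suppose that each $V_i$ interpolates on $W_i$ and contains a hierarchy on $Y_i$ describing $W_i$. Then $\bigcup_iW_i$ is a $\sigma$-configuration.*

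*Proof:* The values of a polynomial on $W_{i+1},\dots,W_m$ can be prescribed, in this order, without changing it on $Y_1\cup\dots\cup Y_i$. For $i=0$ this gives interpolation.

It also shows that the hierarchy for $W_i$ extends to polynomials vanishing on $Y_1,\dots,Y_{i-1}$ and on $W_{i+1},\dots,W_m$. Start from $\bigcup_iY_i$ and apply these extensions for $i=m,\dots,1$. Stage $i$ replaces $Y_i$ by $W_i$ and changes nothing else. ∎

We consider two properties of a $\sigma$-configuration $W$ and one property of a chain for it.

**(S)** No nonzero $h\in P_{\sigma-1}$ is nonnegative on $\Delta$ and zero on $W$.

**(E)** There are a coordinate $x_a$ and $p\in x_a^\sigma+P_{\sigma-1}$ such that every $h\in P_\sigma$ that is nonnegative on $\Delta$ and zero on $W$ is a scalar multiple of $p$.

**(X)** There is a coordinate $x_b$ such that no $f\in x_b^{\sigma+1}+P_\sigma$ is zero on $W$ and flat on the last family of the chain.

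For $d\ge1$, (E) implies (S). We will join chains by matching the exit property (X) in degree $\sigma-1$ with the entry property (E) in degree $\sigma$.

### 4.4 Construction for a fixed degree

**Lemma 4.2** *For each $\tau\ge2$ there is $c_\tau>0$ such that, for all sufficiently large $d$, some $\tau$-configuration in $\Delta_d$ has a chain with (X) of length at least $c_\tau d^\tau$.*

*Proof:* We join copies of the example in Section 2.2, identifying $v$ in each copy with $u$ in the next.

*Step 1: a cycle of copies.* Put $\bar\xi=\mathbf 1-\xi-(1-t)e_2$. Then $Q$ is defined by the nonnegativity of its $2k+1$ *slacks* $\bar\xi,\ 1-t,\ \xi$, whose sum is $k$.

For $M\ge4$, take variables $a_r\in\mathbb R^k$ and $s_r\in\mathbb R$ for $r\in\mathbb Z/M$. Call $(a_{r-1},s_r,a_r)$ the $r$-th window. For $q\in Q$, let $[r,q]$ be the point with $r$-th window $\frac1k(\bar\xi,1-t,\xi)$ and all other entries zero. Let $\Omega_M$ be the set of these points. It consists of the points of the simplex that are supported in one window and satisfy
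$$\sum_r(a_r+s_re_2)=\mathbf 1/k. \tag{4}$$
The only coincidences are $[r,v]=[r+1,u]$. Thus each point is uniquely of the form $[r,q]$ with $q\ne v$.

Since $M\ge4$, a set of variables lies in one window if every two of them do. Add the products of all pairs of variables that share no window to the squared residuals of (4). The result is a nonnegative quadratic on the simplex with zero set $\Omega_M$.

*Step 2: compression.* Let $m_1,\dots,m_\tau$ be pairwise coprime, and put $M=4m_1\cdots m_\tau$. Adding the variables whose indices agree modulo 4 defines a linear map $\Omega_{4m_i}\to\Omega_4$, which sends $[r,q]$ to $[r\bmod4,q]$.

Let $\Omega$ consist of the points $\frac1\tau(x^1,\dots,x^\tau)$ such that the $x^i\in\Omega_{4m_i}$ have a common image in $\Omega_4$. It lies in a simplex $\Delta'$ with $4(k+1)\sum m_i$ coordinates. It is 2-describable, by squared linear equations followed by the quadratics of Step 1. By the Chinese remainder theorem, each point of $\Omega$ is uniquely of the form
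$$\tfrac1\tau\big([r\bmod4m_1,q],\dots,[r\bmod4m_\tau,q]\big),\qquad r\in\mathbb Z/M,\ \ q\in Q\setminus\{v\}.$$
So $\Omega$ is a cycle of affine copies $Q_r$ of $Q$, which meet only at the points $v_r=u_{r+1}$.

Consider a product of $\tau$ slacks on $Q_r$. Lift it to $\Delta'$ by reading its $i$-th factor, suitably scaled, from the $i$-th group of variables. That factor can be nonzero on $Q_{r'}$ only if $r'\equiv r+\delta_i\pmod{4m_i}$ for some $\delta_i\in\{-1,0,1\}$. Here $\delta_i=-1$ is possible only for a slack in $\bar\xi$, and $\delta_i=1$ only for a slack in $\xi$. If all factors are nonzero, reduction modulo 4 shows that the $\delta_i$ have a common value $\delta$. Then $r'=r+\delta$ in $\mathbb Z/M$.

Therefore the lift vanishes on every other copy, with two exceptions. It may be nonzero on $Q_{r-1}$ if all factors belong to $\bar\xi$, and on $Q_{r+1}$ if all belong to $\xi$. With $L=M-1$, this has two consequences.

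(i) The set $Q_1\cup\dots\cup Q_L$ is $\tau$-describable. Indeed, expand $(1-t+\sum\bar\xi_i)(1-t+\sum\xi_i)^{\tau-1}$ in the slacks and lift it from $Q_0$. The lift vanishes on the other copies and is positive on $Q_0\setminus\{u_0,v_0\}$.

(ii) For $1\le r<L$, each polynomial of degree at most $\tau$ on $Q_r$ that vanishes at $v_r$ extends to a member of $P_\tau$ vanishing on $Q_{r+1},\dots,Q_L$. Indeed, $\bar\xi$ and $1-t$ are affine coordinates centered at $v$. So the polynomial is a linear combination of products of $\tau$ slacks, each containing one of these coordinates.

*Step 3: the chain.* Let $W=U_1\cup\dots\cup U_L\cup\{v_L\}$. Apply Lemma 4.1 to
$$Q_L,\quad Q_{L-1}\setminus\{v_{L-1}\},\quad\dots,\quad Q_1\setminus\{v_1\}.$$
Its hypotheses follow from (i), (ii) and Lemma 2.1(a), (b). Hence $W$ is a $\tau$-configuration.

Let $X_j=G_j\cup\dots\cup G_L$, and let $\mathcal B_j$ be the two segments of $G_j$. A polynomial $h$ as in (B) is flat on $\mathcal B_r$ for all $r\ge j$. By Lemma 2.1(c), it vanishes at $v_r$ for $r\ge j$, and then on $G_r$ for $r>j$. So we have a chain.

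To obtain (X), choose an affine function $\varphi:\Delta'\to[0,1]$ that restricts on $Q_L$ to a constant plus a positive multiple of $\xi_1+t$. The map $x\mapsto\frac12(x,\varphi(x),1-\varphi(x),0,\dots,0)$ identifies $\Delta'$ with an affine section of $\Delta_d$. This section is 2-describable, so the configuration and its chain carry over. Lemma 2.1(d) gives (X) for the coordinate $\varphi/2$.

Finally, let $m_i$ be the largest power of the $i$-th prime not exceeding $(d-1)/(4(k+1)\tau)$. Then the variables fit into $\Delta_d$, and $L\ge c_\tau d^\tau$. ∎

### 4.5 Construction in three variables

From now on, $y$ is the last coordinate of $\Delta_d$. For a degree $\sigma$, put $m=\lceil\sigma/2\rceil$. Let $y_1<\dots<y_m$ be the roots of $\rho_\sigma$, with multiplicities $\nu_i$, and let $H_i=\Delta_d\cap\{y=y_i\}$. A nonnegative polynomial cannot vanish to first order along an interior slice. This gives the following observation.

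**(O)** If $h\ge0$ on $\Delta_d$ and $h=0$ on $H_i$ for $i\in A$, then $h=g\prod_{i\in A}(y-y_i)^{\nu_i}$ for a polynomial $g\ge0$ on $\Delta_d$.

In this subsection $d=2$, and we use the affine coordinates $t=x_1$ and $y$. The slices are segments on which $t$ ranges over an interval containing $[0,\frac12]$.

**Lemma 4.3** *Let $s\ge1$ and $e\ge2s+2$. Let $b_1,b_2,b_3$ be distinct real numbers, and let $f_1,f_2,f_3\in\mathbb R[t]$ have degree exactly $e+s$. There are extremal polynomials $r_1,r_2,r_3$ of degree $e$, with a common coefficient of $t^{e-1}$, such that no $g\in P_e$ satisfies*
$$r_i\ \text{ divides }\ f_i+g(\cdot,b_i)\qquad(i=1,2,3).$$

*Proof:* Choose nonzero $\gamma_i$ with $\sum\gamma_i=\sum\gamma_ib_i=0$. For a triple $(p_i)$ of polynomials, let $\Lambda(p)$ be the coefficient of $t^{-1}$ in the expansion of $\sum\gamma_ip_i/r_i$ at infinity. It is zero if each $r_i$ divides $p_i$. Write
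$$1/r_i=t^{-e}\big(1+\kappa_1(r_i)t^{-1}+\kappa_2(r_i)t^{-2}+\cdots\big).$$
The condition on the coefficient of $t^{e-1}$ says that $\kappa_1(r_i)$ is independent of $i$.

If $g=g_0t^e+g_1(y)t^{e-1}+\dots\in P_e$, then $g_0$ is constant and $g_1$ is affine. Its triple of restrictions therefore has $\Lambda=\sum\gamma_i(g_0\kappa_1+g_1(b_i))=0$. It suffices to arrange that $\Lambda(f)\ne0$.

Now $\Lambda(f)$ is an affine function of the $\kappa_j(r_i)$ with $j\le s+1$, and $\kappa_{s+1}(r_3)$ has a nonzero coefficient. Start with $r_i=\rho_e$ and vary $s+1$ double roots of $r_3$. By the Vandermonde determinant, the first $s+1$ power sums of the roots are local coordinates. By Newton's identities, so are $\kappa_1(r_3),\dots,\kappa_{s+1}(r_3)$. A small change of the last of these alone makes $\Lambda(f)\ne0$. ∎

**Lemma 4.4** *For $\sigma\ge21$, some $\sigma$-configuration in $\Delta_2$ has (E) and a chain with (X) of length $q=\lfloor m/3\rfloor\ge(\sigma-4)/6$.*

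*Proof:* Divide $H_1,\dots,H_m$ into consecutive triples $Y_1,\dots,Y_q$ and possibly one smaller group $Y_{q+1}$. Put $\sigma_l=\sigma-3(l-1)$. Then $\sigma_l\ge\lfloor\sigma/2\rfloor+1\ge11$ for every group. Let $\omega_l(y)$ be the product of the $y-y_i$ over the slices of $Y_l$.

To each slice $H_i$ of $Y_l$ we assign an extremal polynomial $r_i$ of degree $\sigma_l$, with a common second coefficient within the group. If $\lambda_i(y)$ are the Lagrange polynomials for the heights in that group, then
$$\varphi_l=\sum_{H_i\subset Y_l}\lambda_i(y)\,r_i(t)$$
belongs to $P_{\sigma_l}$, is monic of degree $\sigma_l$ in $t$, and equals $r_i$ on $H_i$. The choices are made in the following order.

- For $Y_1$, use Lemma 4.3 with $s=1$ and $f_i=t^{\sigma+1}$.
- For $Y_{l+1}$ with $l<q$, use it with $s=3$ and $f_i=\varphi_l(\cdot,y_i)/\omega_l(y_i)$.
- For $Y_{q+1}$, take $r_i=\rho_{\sigma_{q+1}}$.

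Let $W$ consist of the zeros of $r_i$ on $H_i$ for all $i$.

The union of the slices is described by $\rho_\sigma(y)$. In Lemma 4.1, $V_l$ contains the restrictions of $\omega_1\cdots\omega_{l-1}P_{\sigma_l}$, and the prefactor is a positive constant on each slice of $Y_l$. The polynomial $\varphi_l$ describes $W\cap Y_l$ on $Y_l$. The products $\lambda_i(y)p(t)$ with $\deg p\le\sigma_l-2$ provide interpolation there. Hence $W$ is a $\sigma$-configuration.

We claim that if $j<q$ and $h\in P_\sigma$ is zero on $W$ and flat on the slices of $Y_1,\dots,Y_{j+1}$, then $h=0$ on $Y_1\cup\dots\cup Y_j$. Suppose that $l\le j$ and that $h$ vanishes on $Y_1,\dots,Y_{l-1}$. Write $h=\omega_1\cdots\omega_{l-1}g$ with $g\in P_{\sigma_l}$. On every slice $H_i$ of $Y_l\cup Y_{l+1}$, the polynomial $r_i$ divides $g$. If $\gamma$ is the coefficient of $t^{\sigma_l}$ in $g$, then $g=\gamma\varphi_l$ on $Y_l$. Thus
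$$g=\gamma\varphi_l+\omega_l\tilde g,\qquad\tilde g\in P_{\sigma_{l+1}}.$$
If $\gamma\ne0$, division by $\gamma\omega_l(y_i)$ contradicts the choice made for $Y_{l+1}$. So $h=0$ on $Y_l$, and the claim follows by induction.

The claim gives (B) for $X_j=Y_1\cup\dots\cup Y_{q+1-j}$, with $\mathcal B_j$ the slices of $Y_{q+1-j}$. The choice made for $Y_1$ gives (X).

For (E), let $h\in P_\sigma$ be nonnegative on $\Delta_2$ and zero on $W$. By the claim, it vanishes on $Y_1,\dots,Y_{q-1}$. At most five slices remain, so the quotient $g$ in (O) has degree at most 10. On each remaining slice, $g$ is divisible by an $r_i$ of degree at least 11, and hence vanishes. By (O), $h$ is a scalar multiple of $\rho_\sigma(y)$. ∎

### 4.6 Raising the dimension

Identify each $H_i$ with $\Delta_{d-1}$ by $x'\mapsto((1-y_i)x',y_i)$. A *stack of degree $\sigma$* is a union $W=W_1\cup\dots\cup W_m$, where $W_i\subset H_i$ is a $(\sigma-i+1)$-configuration. Some of the $W_i$ may come with a specified chain. We call $W_i$ *blocked* if it has (E) and the chain of $W_{i+1}$ has (X) for the same coordinate.

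**Lemma 4.5** *A stack $W$ of degree $\sigma$ is a $\sigma$-configuration, and the following hold.*

*(a) If all $W_i$ have (S), then $W$ has (S).*

*(b) Suppose in addition that $W_1$ is blocked, and that $W_2$ is blocked if $\sigma$ is odd. Then $W$ has (E) with $p=\rho_\sigma(y)$.*

*(c) Suppose that $W_1,\dots,W_r$ have chains of lengths $L_1,\dots,L_r$ and that $W_1,\dots,W_{r-1}$ are blocked. Then $W$ has a chain of length $L_1+\dots+L_r$. It has (X) if the chain of $W_1$ does.*

*Proof:* Put $\pi_i=\prod_{l<i}(y-y_l)$. The members of $P_\sigma$ vanishing on $H_1,\dots,H_{i-1}$ form the space $\pi_iP_{\sigma-i+1}$, and $\pi_i$ is a positive constant on $H_i$. Since $\rho_\sigma(y)$ describes $\bigcup H_i$, Lemma 4.1 shows that $W$ is a configuration.

(a) Let $h\in P_{\sigma-1}$ be nonnegative on $\Delta_d$ and zero on $W$. If it vanishes on $H_1,\dots,H_{i-1}$, its restriction to $H_i$ has degree at most $\sigma-i$ and vanishes by (S). Hence $h$ vanishes on every slice. By (O) it is divisible by $\rho_\sigma(y)$, so $h=0$.

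The other two parts use the following statement.

**(L)** Let $W_i$ be blocked. Suppose that $h\in P_\sigma$ is zero on $W\cup H_1\cup\dots\cup H_{i-1}$, nonnegative on $H_i$, and flat on the last family of the chain of $W_{i+1}$. Then $h=0$ on $H_i$.

To prove it, write $h=\pi_ig$ with $g\in P_e$ and $e=\sigma-i+1$. By (E), $g|_{H_i}=\gamma p$ with $p\in(x'_a)^e+P_{e-1}$. The slices are parallel, and their identifications with $\Delta_{d-1}$ differ by a homothety. Therefore
$$g|_{H_{i+1}}\in\gamma\Big(\frac{1-y_{i+1}}{1-y_i}\Big)^e(x'_a)^e+P_{e-1}.$$
Property (X) of the chain of $W_{i+1}$ forces $\gamma=0$. This proves (L).

(b) Let $h\in P_\sigma$ be nonnegative on $\Delta_d$ and zero on $W$. By (L), it vanishes on $H_1$, and also on $H_2$ if $\sigma$ is odd. These slices include one with $\nu_l=2$. For each later $i$, once $h$ vanishes on $H_1,\dots,H_{i-1}$, (O) shows that $h|_{H_i}$ has degree at most $\sigma-i$. It then vanishes by (S). Thus $h$ vanishes on all slices and is a scalar multiple of $\rho_\sigma(y)$.

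(c) Let $(X^i_j,\mathcal B^i_j)$ be the chain of $W_i$, so that $X^i_1=H_i$. List the pairs
$$\big(H_1\cup\dots\cup H_{i-1}\cup X^i_j,\ \ \mathcal B^i_j\big)$$
for $i=r,\dots,1$ and, within each $i$, for $j=1,\dots,L_i$. The sets decrease. We check (B) for the two kinds of consecutive pairs.

Consider the step from $(i,j)$ to $(i,j+1)$. Here $h$ is nonnegative on $H_1\cup\dots\cup H_{i-1}\cup X^i_{j+1}$. This set contains the last families of the chains of $W_2,\dots,W_i$, so $h$ is flat on them. Repeated use of (L) gives $h=0$ on $H_1,\dots,H_{i-1}$. Then $h|_{H_i}\in P_{\sigma-i+1}$, and (B) for $W_i$ gives $h=0$ on $X^i_{j+1}$.

Consider the step from $(i+1,L_{i+1})$ to $(i,1)$. Here $h$ is nonnegative on $H_1\cup\dots\cup H_i$, so it is again flat on the last families for $W_2,\dots,W_i$. It is flat on the last family for $W_{i+1}$ by hypothesis. By (L), it vanishes on $H_1,\dots,H_i$.

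The last family of the new chain is that of $W_1$. Hence (X) follows by restriction to $H_1$. ∎

### 4.7 Proof of Lemma 3.3

*Existence.* Starting from the point $\Delta_0$, Lemma 4.5(a) gives configurations with (S) in every dimension and every degree $\sigma\ge1$. For $d\ge2$, we claim that they can be chosen to have a chain with (X) when $\sigma\ge21$, and also (E) when $\sigma\ge22$.

For $d=2$ this is Lemma 4.4. For $d\ge3$, stack configurations given by induction. Permute the coordinates of $W_2,W_3,\dots$ in turn, so that every $W_i$ with $i<m$ and degree at least 22 is blocked. Lemma 4.5 then proves the claim; note that an odd $\sigma\ge22$ has $\sigma-1\ge22$.

For $\sigma\ge22$, let $L(d,\sigma)$ be the largest length of a chain with (X) for a $\sigma$-configuration with (E) in $\Delta_d$. It is finite by the arguments of Section 4.1. Using longest chains in the stack gives
$$L(d,\sigma)\ \ge\sum_{b<\sigma'\le\sigma}L(d-1,\sigma'),\qquad b=\max\{\lfloor\sigma/2\rfloor,23\},\quad d\ge3,\ \sigma\ge24. \tag{5}$$

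*Degree 24.* Let $d$ be large. In $\Delta_{d-1}$, form a stack of degree 23 as follows. On its first slice, $y=0$, place the configuration of Lemma 4.2. Since $\rho_{23}(y)=y\rho_{22}(y)$, the remaining slices can carry a stack of degree 22 with (E) and $p=\rho_{22}(y)$. Since $\rho_{22}(0)\ne0$, the whole stack has (S). By Lemma 4.5(c) with $r=1$, it has a chain with (X) of length at least $c_{23}(d-2)^{23}$.

Use it as $W_2$ in a stack of degree 24 in $\Delta_d$, with $W_1$ blocked and carrying a longest chain. Lemma 4.5 gives
$$L(d,24)\ge L(d-1,24)+c_{23}(d-2)^{23}.$$
Hence $L(d,24)=\Omega(d^{24})$. Together with Lemma 4.4, this yields an absolute constant $\alpha_0>0$ such that
$$L(d,\sigma)\ge\alpha_0N(d,\sigma)\qquad\text{if }\ \min\{d-2,\sigma-24\}=0. \tag{6}$$

*All degrees $\sigma\ge24$.* Put
$$\mu=\min\{d-2,\sigma-24\},\qquad\alpha_\mu=\alpha_0\prod_{i=1}^{\mu}\big(1-(24/25)^i\big).$$
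We prove $L(d,\sigma)\ge\alpha_\mu N(d,\sigma)$ by induction on $d\ge2$. By (6), we may assume $\mu\ge1$. With $b$ as in (5),
$$\frac{N(d,b)}{N(d,\sigma-1)}=\prod_{j=1}^{d-1}\frac{b+j}{\sigma-1+j}\le\Big(\frac{24}{25}\Big)^\mu. \tag{7}$$
Indeed, all factors are at most 1. With $a=\sigma-24\ge1$, the first $\mu$ factors are at most $(b+a)/(23+2a)$. This is at most $24/25$ if $b=23$, and at most $3/4$ if $b\le\sigma/2$.

In (5), each term with $\sigma'<\sigma$ has parameter at most $\mu-1$, and the term with $\sigma'=\sigma$ has parameter at most $\mu$. By (7) and Pascal's rule,
$$
\begin{aligned}
L(d,\sigma)&\ge\alpha_\mu N(d-1,\sigma)+\alpha_{\mu-1}\big(N(d,\sigma-1)-N(d,b)\big)\\
&\ge\alpha_\mu\big(N(d-1,\sigma)+N(d,\sigma-1)\big)=\alpha_\mu N(d,\sigma).
\end{aligned}
$$
The $\alpha_\mu$ decrease to a positive limit. This proves the lemma for $d\ge2$ and $\tau\ge24$.

*Remaining cases.* For $2\le\tau\le23$ and large $d$, use Lemma 4.2. In all cases still left, $N(d,\tau)$ is bounded by an absolute constant. A vertex of $\Delta_d$ with a chain of length one then suffices, after decreasing $c$.

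Finally, fix $d\ge2$ and let $\sigma\to\infty$. Lemma 4.4 and (5) give, by induction on $d$,
$$L(d,\sigma)\ge\Big(\frac13\prod_{i=1}^{d-1}(1-2^{-i})-o(1)\Big)\frac{\sigma^{d-1}}{(d-1)!}.$$
Since $\prod_{i\ge1}(1-2^{-i})>0.288>3/11$ and $N(d,\sigma)\sim\sigma^{d-1}/(d-1)!$, the last assertion follows.

## 5 Concluding remarks

The hierarchy in the exactness theorem of [2] cannot be shortened, in general, below a constant multiple of $\binom{n+\tau-2}{\tau}$ levels. Keeping the degree low can also make the exact relaxation far more sensitive to perturbations than the relaxation with squared constraints.

These are worst-case statements about descriptions in the original variables and degree. They make no claim about formulations with additional variables. The absolute constant obtained from our proof is very small, and we have not determined the sharp constant even for fixed $n\ge3$, where it lies between $1/11$ and $1$ as $\tau\to\infty$. Every $\tau$-describable set has depth at most one in degree $2\tau$. How the worst-case depth decreases as the permitted degree grows from $\tau$ to $2\tau$ is left open.
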